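# WHICH INTERACTION STRUCTURES HAVE THE FICTITIOUS PLAY PROPERTY?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *structure* of a finite game records how many strategies each player has and whose actions enter whose payoff. We determine the structures on which fictitious play, with arbitrary priors and tie-breaking, converges to equilibrium for almost all payoffs. For additive (polymatrix) payoffs this happens if and only if every strongly connected component is a single player or a one-against-all game whose central player has two strategies. For unrestricted payoffs and independent beliefs, the components must in addition have at most two players. For unrestricted payoffs and correlated beliefs on a strongly connected structure, the first condition is again necessary and sufficient. Whenever the relevant condition fails, fictitious play fails for an open set of games and priors. In particular, there is an open set of 2×2×2 games in which correlated beliefs always converge and independent beliefs can cycle. For additive payoffs, the first condition also marks the limit of all smooth, finite-dimensional, payoff-based rules that aim at logit equilibrium. If it holds, logit fictitious play converges in every game. If it fails, every profile of such rules leaves the unique logit equilibrium of some game unstable.

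## 1. Introduction

Under Brown's (1951) *fictitious play* (*FP*), the players of a repeated game keep count of one another's past actions and reply optimally to these counts. Most convergence theorems for this process restrict the payoffs. Robinson (1951) treated two-person zero-sum games, and Monderer and Shapley (1996) treated games with identical interests. Sela (1999) carried both results to *one-against-all* games, in which a central player uses one strategy against several opponents who do not meet each other. Ewerhart and Valkanova (2020) went on to other networks.

A second kind of theorem restricts only the form of the game. Miyasawa (1961) obtained convergence in 2×2 games, and Berger (2005) in nondegenerate 2×K games. By Sela's reduction to two players, Berger's theorem covers generic one-against-all games with additive payoffs and a two-strategy center. In the other direction, Shapley (1964) found a cycle in a 3×3 game, and Jordan (1993) found one among three players placed on a ring.

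We study the general question behind these results: which forms of interaction guarantee that *FP* converges for almost all payoffs? With three or more players the question splits, because a player may treat her opponents as independent (*IFP*) or keep count of their joint actions (*JFP*). Sela ended his paper by noting that he knew of no convergence result that distinguishes the two.

Draw an arc from $j$ to $i$ when the action of $j$ may affect the payoff of $i$. Call a strongly connected component a *binary star* if it is a single player, or if all its arcs touch one player who has exactly two strategies. Propositions 11 and 13 give the following answer.

| Payoffs | Process | Convergence for almost all payoffs holds if and only if |
|---|---|---|
| additive | *IFP* = *JFP* | every component is a binary star |
| unrestricted | *IFP* | every component is a binary star with at most two players |
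| unrestricted, one component | *JFP* | the component is a binary star |

Thus, for additive payoffs, one-against-all games with a two-strategy center are the only possible building blocks. The last two rows settle Sela's question.

Proposition 15 shows that the boundary in the first row is not peculiar to *FP*. For additive payoffs, if any profile of smooth payoff-based rules can stabilize a logit equilibrium in every game on a structure, then logit *FP* already converges globally in every such game. The rules may differ across players and may have any finite number of internal states.

The convergence half of our classification rests on Sela's reduction and on Berger's theorem, for which we give a short proof that tolerates vanishing errors. The converse shows that five small configurations account for every failure. Two of them are classical: Shapley's game and the ring (see also Glass and Pasternack (1978) and Gaunersdorfer and Hofbauer (1995)). We construct attracting cycles for the other three. Linear return maps of the kind we use appear in Krishna and Sjöström (1998).

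Czechowski and Piliouras (2022) also draw conclusions from the graph alone: they exclude chaos, though not cycles, for regularized learning in binary games of indegree one. Liang, Mohammadi and Zhang (2026) show that Berger's theorem can fail for a player who is not an expected utility maximizer. In our Example 12 everybody maximizes expected utility, and the nonlinearity comes from independent beliefs. Proposition 15 is in the tradition of Hart and Mas-Colell (2003). Its ring case adapts the high-gain argument of Toonsi and Shamma (2023, 2025), who do not classify structures.

## 2. An Illustration

A chain store posts one national price, either high or low. In each of several towns it faces a local shop, which may choose among any finite number of prices. There may also be firms that influence these markets without being affected by them, and firms that react to these markets without influencing them. Suppose that these outside firms interact with one another without feedback, and that every profit is a sum of bilateral terms. Then *FP* converges for almost all profit functions. No assumption on demand or costs is needed.

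With at least two towns, each of the following changes destroys this guarantee:

- the chain acquires a third price;
- one shop starts to interact, in both directions, with a supplier of its own;
- the price of one shop enters the profit of another.

After any of these changes there is an open set of profit functions for which *FP* can cycle forever.

Now return to the chain and its shops alone, and let the chain's profit be non-additive across towns. If the chain keeps count of the joint prices of the shops, convergence is still guaranteed for almost all profit functions. If it treats the shops as independent, it is not.

## 3. The Fictitious Play Process

There are finitely many players. Player $i$ has a finite strategy set $S_i$ with at least two elements, and a payoff function $u_i$ on $S=\prod_i S_i$. Pure strategies are identified with the vertices of $\Delta(S_i)$.

A *prior* is a nonnegative measure $\mu$ on $S$ with total weight $w>0$. It may be thought of as a fictitious history. Given a path $s(1),s(2),\dots$ in $S$, the *joint belief* after $t$ stages is
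$$z(t)=\frac{\mu+\sum_{k\le t}\delta_{s(k)}}{w+t}.$$
Its marginals form the *belief* $x(t)=(x_i(t))_i$.

The path is an *IFP process* if every $s_i(t+1)$ is a best reply to the product of the $x_j(t)$, $j\ne i$. It is a *JFP process* if every $s_i(t+1)$ is a best reply to the marginal of $z(t)$ on $S_{-i}$. Ties may be broken in any way. A process *approaches equilibrium* if the distance from $x(t)$ to the set of Nash equilibria tends to zero. A game has the *FP property*, for either version, if all its processes do so.

Place $x(t)$ at time $\sum_{k\le t}1/(w+k)$ and interpolate linearly. The resulting *belief curve* has velocity $s(t+1)-x(t)$ on its $(t+1)$-th piece. We compare it with the solutions of
$$\dot x\in BR(x)-x, \tag{1}$$
where $BR(x)$ is the set of profiles of mixed best replies to $x$. The following fact is standard (Benaïm, Hofbauer and Sorin (2005)).

**Lemma 1:** *Fix a game and $T>0$. Take a sequence of segments of belief curves, each of duration $T$. Suppose that on the $k$-th segment $w+t\ge W_k$ and every action is an $\varepsilon_k$-best reply to the product of the current beliefs, where $W_k\to\infty$ and $\varepsilon_k\to0$. Then a subsequence converges uniformly to a solution of (1).*

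**Proof:** The segments are uniformly Lipschitz. Along a subsequence they converge uniformly to a curve $x$, and the actions, viewed as step functions of time, converge weakly to some $\sigma$. Then $\dot x=\sigma-x$. A strategy that is not a best reply to $x(\tau)$ is unused in a fixed neighborhood of $\tau$ for all large $k$. Hence $\sigma(\tau)\in BR(x(\tau))$ almost everywhere. ■

## 4. The Model

A *structure* consists of the players, their strategy sets, and a directed graph without loops on the set of players. In a *game on the structure*, $u_i$ depends only on $s_i$ and on those $s_j$ for which $j\to i$ is an arc. The game is *additive* if
$$u_i(s)=b_i(s_i)+\sum_{j\to i}u_{ij}(s_i,s_j)\qquad\text{for every } i.$$
All the games on a structure form a finite-dimensional vector space, and so do the additive ones. In an additive game expected payoffs depend only on marginals, so *IFP* and *JFP* coincide.

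A *component* is a strongly connected component of the graph. It is a *binary star* if it has one member, or if it has a member with exactly two strategies, the *center*, who is an endpoint of every arc inside the component. The other members are the *leaves*, and they may have any finite number of strategies. Arcs between different components are unrestricted.

Consider either version of *FP* on one of the two spaces of games.

- It *converges generically* if, for all games outside a closed set of Lebesgue measure zero, the belief of every process converges to an equilibrium.
- It *fails robustly* if there are a nonempty open set of games and a nonempty open set of priors such that no process with these games and priors approaches equilibrium.

The two possibilities exclude each other. An exceptional set cannot be avoided in the first, since Monderer and Sela (1996) found a degenerate 2×2 game without the *FP* property.

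## 5. Binary Stars

Consider a game whose structure is a single binary star. A *tie* is a leaf together with two of her strategies that give her the same payoff. The game is *nondegenerate* if:

1. the center is not indifferent against any pure profile of the leaves;
2. no pure strategy of the center produces a tie;
3. no mixed strategy of the center produces more than one tie.

A one-player game is nondegenerate if its payoffs are distinct.

**Lemma 2:** *A nondegenerate binary star game has finitely many equilibria. If at stage $t+1$ every player chooses an $\varepsilon_t$-best reply to the joint belief, and $\varepsilon_t\to0$, then $x(t)$ converges to an equilibrium.*

**Proof:** See Appendix.

**Proposition 3:** *Suppose that every component is a binary star. Then:*

*(a) FP converges generically in the additive games.*

*(b) If every component has at most two players, IFP converges generically in the space of all games.*

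*(c) If there is only one component, JFP converges generically in the space of all games.*

**Proof:** Order the components $C_1,C_2,\dots$ so that no arc leads to an earlier one. The members of $C_1,\dots,C_{k-1}$ play a game among themselves. Fixing a mixed profile $\sigma$ of these players turns $C_k$ into a binary star game, the *local game at $\sigma$*. Call the whole game *regular* if, for every $k$, the local game at every equilibrium $\sigma$ of the earlier components is nondegenerate.

Suppose that the payoffs of the earlier components satisfy this requirement. By Lemma 2 and induction, these components have finitely many equilibria $\sigma$. For each $\sigma$, degeneracy of the local game forces one of finitely many nonzero polynomials in the payoffs of $C_k$ to vanish. These polynomials are payoff differences for conditions 1 and 2, and 2×2 determinants of payoff differences for condition 3. The irregular games form a semialgebraic set, which by Fubini's theorem is null. Its closure is therefore null as well.

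Now take a process in a regular game, and suppose inductively that the beliefs about $C_1,\dots,C_{k-1}$ converge to an equilibrium $\sigma$. Then the members of $C_k$ choose $\varepsilon_t$-best replies to the joint belief in the local game at $\sigma$, with $\varepsilon_t\to0$. In (a) this holds by additivity, in (b) because each member has at most one opponent in $C_k$, and in (c) by definition. Lemma 2 completes the induction. ■

## 6. Traps

A *trap* of a game is a nonempty compact set $U$ of mixed profiles, containing no equilibrium, such that for some $T>0$ every solution of (1) that starts in $U$ is in the interior of $U$ at time $T$. A structure *contains* a game $\Gamma$ if $\Gamma$ is a game on a structure obtained from it by deleting players, arcs and strategies.

**Lemma 4:** *If a structure contains a game $\Gamma$ with a trap, then IFP fails robustly in the space of all games. If $\Gamma$ is additive, then both versions fail robustly in both spaces.*

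**Proof:** Extend $\Gamma$ to a game $\hat\Gamma$ on the whole structure. Every deleted strategy becomes a duplicate of a retained one, and every deleted player gets payoff zero. The extension is additive if $\Gamma$ is. Profiles and beliefs project to $\Gamma$ by merging duplicates and dropping the deleted players.

In any game close enough to $\hat\Gamma$, an *IFP* process projects to a path of $\varepsilon$-best replies in $\Gamma$. If $\Gamma$ is additive, the same holds for *JFP*.

There are $\varepsilon>0$ and $W$ such that a belief curve of such a path, with $w>W$, that is in $U$ at time $\tau$ is again in $U$ at time $\tau+T$. Otherwise Lemma 1 would yield a solution that starts in $U$ and ends outside its interior. So if the prior has weight above $W$ and projects into the interior of $U$, the projected curve is in $U$ at all times $kT$.

Finally, equilibria of games close to $\hat\Gamma$ project to points close to the equilibria of $\Gamma$, and hence to points bounded away from $U$. ■

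We obtain traps from closed orbits. A switch of best reply is *simple* if only one player is indifferent there, she has exactly two best replies, and the difference between their payoffs crosses zero with nonzero derivative. This derivative does not depend on her own choice. Hence, near a closed orbit that has unique best replies apart from finitely many simple switches, solutions of (1) are unique and there is a smooth return map. If the eigenvalues of its derivative lie inside the unit circle, the orbit is asymptotically stable, and any small compact neighborhood of it is a trap.

In the next four examples each strategy carries a *label*. Two strategies are labeled $\pm1$. Three strategies are labeled by vectors that span the plane and sum to zero. A mixed strategy is determined by its mean label $m_i$, and all payoff differences will be linear in $m=(m_i)$.

Put $t=e^\tau$ and $X=tm$. Then (1) says that $dX_i/dt$ is the label of a best reply of player $i$, and best replies depend only on the direction of $X$. So, along a fixed sequence of simple switches, the final point and the elapsed $t$-time are linear functions of the initial point.

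**Lemma 5:** *Suppose that the solutions starting in an open cone of a switching hyperplane follow a fixed sequence of simple switches and return to that hyperplane, possibly after a symmetry of the game is applied. Let $R$ be the resulting linear map. If $R$ has a simple eigenvalue $\lambda>1$ that exceeds all the others in modulus, with an eigenvector in the cone, then the game has a trap.*

**Proof:** A symmetry has finite order, so after replacing $R$ by a power we may assume that none is applied. Let $\ell$ be the elapsed $t$-time. In terms of beliefs, the return map is $m\mapsto Rm/(1+\ell(m))$. The eigenvector $m^*$ with $1+\ell(m^*)=\lambda$ is a fixed point. The corresponding periodic solution consists of mixed profiles, because it is a discounted average of its own past actions.

The derivative at $m^*$ is $h\mapsto(Rh-\ell(h)m^*)/\lambda$. It multiplies $m^*$ by $1/\lambda$, and it acts as $R/\lambda$ modulo $m^*$. So all its eigenvalues lie inside the unit circle. ■

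**Example 6** (*a ring of $n\ge3$ players*). Let $u_1=-s_1s_n$ and $u_i=s_is_{i-1}$ for $i\geq2$, with $s_i=\pm1$.

Start with $X_1=0$ and $X_j=-a_j<0$ for $j\ge2$. Players 1 and 2 play $+1$ and the others play $-1$, until $X_2$ vanishes after time $a_2$. The symmetry $X\mapsto(X_2,\dots,X_n,-X_1)$ then gives
$$R(a_2,\dots,a_n)=(a_2+a_3,\ \dots,\ a_2+a_n,\ a_2).$$
This nonnegative matrix is primitive, and its row sums are at least 1 and not all equal to 1. By the Perron–Frobenius theorem, Lemma 5 applies.

**Example 7** (*two players with three strategies each*). The strategies are the integers modulo 3. Against $j$, either player gets $1$ from $j+1$, gets $0$ from $j-1$, and gets $-1$ from $j$. We use differences of cumulative payoffs as linear coordinates for $X$.

Start at a moment when one player switches from $j-1$ to $j+1$ while the other plays $j$. For the first player, let these two strategies lead $j$ by $a>0$. For the second, let $j$ lead $j+2$ by $b>0$ and lead $j+1$ by $c>0$. After time $b$ the second player switches to $j+2$. Exchanging the players and shifting the strategies gives
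$$R(a,b,c)=(b+c,\ a+2b,\ b).$$
Lemma 5 applies as in Example 6.

**Example 8** (*a two-way path of four players*). With $s_i=\pm1$, let
$$u_1=s_1s_2,\qquad u_2=s_2\left(s_1+\tfrac32s_3\right),\qquad u_3=s_3\left(s_4-\tfrac32s_2\right),\qquad u_4=s_4s_3 .$$
The four players follow the signs of $X_2$, $P_2=X_1+\frac32X_3$, $P_3=X_4-\frac32X_2$ and $X_3$, respectively.

Start at $(P_2,P_3,X_2,X_3)=(0,q,-a,b)$, with $a,b>0$ and $2q>a$. The profile $(-,+,+,+)$ is played for time $a$, which leads to $(a/2,\ q-a/2,\ 0,\ a+b)$. Then $(+,+,+,+)$ is played for time $2q-a$, which leads to $(5q-2a,\ 0,\ 2q-a,\ 2q+b)$. The symmetry $X\mapsto(-X_4,-X_3,X_2,X_1)$ gives
$$R(q,a,b)=(5q-2a,\ 2q+b,\ 2q-a).$$
The eigenvalues are $1$ and $2\pm\sqrt3$. The largest has the eigenvector $(1+\sqrt3,\sqrt3,1)$, which lies in the cone. So Lemma 5 applies.

**Example 9** (*a three-strategy player against two others*). Players 1 and 2 choose $s_1,s_2=\pm1$. Player 0 has strategies I, II and III, with labels $(1,1)$, $(-2,1)$ and $(1,-2)$, and with payoffs $-s_2$, $s_2$ and $-2s_1$. The payoff of player $i=1,2$ is $s_i$ times the $i$-th coordinate of player 0's label.

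Write $Y=(X_1,X_2)$ and $Z=X_0$. Player 0 picks the largest of $-Y_2$, $Y_2$ and $-2Y_1$, and player $i$ follows the sign of $Z_i$. Start at
$$Y=(-a,2a),\qquad Z=\left(-\tfrac12(a+b+3c),\ b\right),\qquad a,b,c>0.$$
Put $\alpha=(3a+b+c)/2$, $\beta=4a+b+4c$ and $\gamma=\alpha/2+\beta+c$. The play is as follows.

| Profile | Duration | Final $Y$ | Final $Z$ |
|---|---|---|---|
| (III, −, +) | $b/2$ | $(-a-b/2,\ 2a+b/2)$ | $(-(a+3c)/2,\ 0)$ |
| (III, −, −) | $(a+3c)/2$ | $(-\alpha-c,\ \alpha-2c)$ | $(0,\ -a-3c)$ |
| (III, +, −) | $\alpha$ | $(-c,\ -2c)$ | $(\alpha,\ -\beta)$ |
| (I, +, −) | $\beta$ | $(\beta-c,\ -\beta-2c)$ | $(\alpha+\beta,\ 0)$ |
| (I, +, +) | $\beta+2c$ | $(2\beta+c,\ 0)$ | $(2\gamma,\ \beta+2c)$ |
| (II, +, +) | $\gamma$ | $(2\beta+\gamma+c,\ \gamma)$ | $(0,\ \beta+\gamma+2c)$ |
| (II, −, +) | $4\beta+3\gamma+2c$ | $(-a',\ 2a')$ | $(-(a'+b'+3c')/2,\ b')$ |

Here
$$R(a,b,c)=(a',b',c')=(2\beta+2\gamma+c,\ \ 5\beta+4\gamma+4c,\ \ 3\beta+2\gamma+c).$$
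Best reply regions are convex, so each row can be checked at its endpoints. All the switches are simple, and all entries of $R$ exceed 1. So Lemma 5 applies.

**Lemma 10:** *If some component is not a binary star, the structure contains the game of one of Examples 6–9.*

**Proof:** If the component has a directed cycle of length at least three, the structure contains Example 6. Otherwise, since every arc of the component lies on a directed cycle, every arc has a reverse arc. The underlying undirected graph then has no cycle, so it is a tree.

If the tree has a path with four vertices, we obtain Example 8. If not, the tree is a star. If it has two vertices, then both have at least three strategies, and we obtain Example 7. If it has more, its central vertex has at least three strategies, and we obtain Example 9. ■

Proposition 3(a) and Lemmas 4 and 10 give the first classification.

**Proposition 11:** *In the additive games on a structure, FP converges generically if every component is a binary star, and fails robustly otherwise.*

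## 7. Independent and Joint Beliefs

For *IFP* with unrestricted payoffs there is a fifth obstruction, and it is itself a binary star.

**Example 12** (*a two-strategy player against two others*). Players 0, 1 and 2 choose $s_i\in\{0,1\}$. Let
$$u_0=s_0\left[(4s_1-1)(4s_2-1)+3\varepsilon^2\right],\qquad u_1=s_1(1-4s_0),\qquad u_2=s_2(4s_0-1-10\varepsilon).$$
We claim that this game has a trap for all small $\varepsilon>0$.

Write the probability that player $i$ plays 1 as $(1+\varepsilon r_i)/4$, and use the time $\theta=\tau/\varepsilon$. Away from ties, (1) becomes
$$\frac{dr_i}{d\theta}=4s_i-1-\varepsilon r_i, \tag{2}$$
where
$$s_0=1\iff r_1r_2+3>0,\qquad s_1=1\iff r_0<0,\qquad s_2=1\iff r_0>10 .$$
System (2) also makes sense for $\varepsilon=0$. It then has the following closed orbit, starting from $r=(0,5,1)$.

| Profile | Duration | Final $r$ |
|---|---|---|
| (1,0,0) | 2 | (6, 3, −1) |
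| (0,0,0) | 2 | (4, 1, −3) |
| (1,0,0) | 2 | (10, −1, −5) |
| (1,0,1) | 2 | (16, −3, 1) |
| (0,0,1) | 6 | (10, −9, 19) |
| (0,0,0) | 10 | (0, −19, 9) |
| (0,1,0) | 6 | (−6, −1, 3) |
| (1,1,0) | 2 | (0, 5, 1) |

To check player 0's choices, measure $\theta$ from the start of each of the following groups of rows. The function $r_1r_2+3$ equals $(\theta-2)(\theta-4)$ on rows 1–3 and $(2-\theta)(4+3\theta)$ on rows 4–5. It is negative on row 6, and it equals $(\theta-6)(28-3\theta)$ on rows 7–8. All the switches are simple.

We compute the derivative of the return map to the plane $r_0=0$, in the coordinates $(r_1,r_2)$. Within each group of rows these two coordinates move with constant velocity, so only the duration of the group varies.

*Rows 1–3.* The velocity is $(-1,-1)$. Player 0 plays 0 for a time $D=\sqrt{(r_1-r_2)^2-12}$, and the group lasts $(10+4D)/3$. This duration has differential $\frac83(dr_1-dr_2)$.

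*Rows 4–5.* The velocity is $(-1,3)$. The group lasts four times as long as it takes to reach the curve $r_1r_2=-3$, which is met at $(-3,1)$. The duration has differential $\frac25(dr_1-3\,dr_2)$.

*Row 6.* The duration is always 10.

*Rows 7–8.* The velocity is $(3,-1)$. The group lasts $4/3$ times as long as it takes to reach the same curve, which is met at $(-1,3)$. The duration has differential $-\frac2{15}(3\,dr_1-dr_2)$.

The derivative of the return map is therefore
$$\frac1{15}\begin{pmatrix}-3&6\\6&13\end{pmatrix}\cdot\frac15\begin{pmatrix}3&6\\6&-13\end{pmatrix}\cdot\frac13\begin{pmatrix}-5&8\\-8&11\end{pmatrix}=\frac1{225}\begin{pmatrix}633&-840\\584&-695\end{pmatrix}.$$
Its determinant is 1 and its trace is $-62/225$, so its eigenvalues are not real. The return map is smooth in $(r_1,r_2,\varepsilon)$. By the implicit function theorem, the closed orbit persists for small $\varepsilon>0$, with simple switches and a nonreal conjugate pair of eigenvalues.

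Between switches, (2) has divergence $-3\varepsilon$. At a switch of player $i$ only $dr_i/d\theta$ jumps, and her switching surface does not involve $r_i$. The jump is thus tangent to the surface and does not change volume. By Liouville's formula the product of the two eigenvalues is $e^{-3\varepsilon\Theta}$, where $\Theta$ is the period. Hence both lie inside the unit circle. For small $\varepsilon$ the orbit consists of mixed profiles, and the claim follows.

**Proposition 13:** *Consider the space of all games on a structure.*

*(a) IFP converges generically if every component is a binary star with at most two players, and fails robustly otherwise.*

*(b) JFP fails robustly if some component is not a binary star. If there is only one component and it is a binary star, JFP converges generically.*

**Proof:** The convergence statements are Proposition 3(b) and (c). If some component is not a binary star, both versions fail robustly by Lemmas 4 and 10. A binary star with at least three players contains Example 12, so there *IFP* fails robustly by Lemma 4. ■

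Removing a closed null set from a nonempty open set leaves a nonempty open set. This gives the separation that Sela asked about.

**Corollary 14:** *On every binary star with at least two leaves, there is a nonempty open set of games that have the FP property for JFP and lack it for IFP.*

## 8. Other Learning Rules

Fix a noise level $\eta>0$. For a payoff vector $p\in\mathbb R^{S_i}$, let $Q(p)$ be the *logit response*, which gives strategy $s$ a probability proportional to $e^{p_s/\eta}$. Let $p_i(x)$ be player $i$'s vector of expected payoffs against $x$. A *logit equilibrium* is a profile with $x_i=Q(p_i(x))$ for all $i$. *Logit FP* is the system
$$\dot x_i=Q(p_i(x))-x_i .$$

A *smooth rule* for player $i$ has an internal state $\zeta_i$ in an open subset of a Euclidean space, and it takes the form
$$\dot\zeta_i=G_i(\zeta_i,p_i),\qquad x_i=H_i(\zeta_i)\in\Delta(S_i),$$
with $G_i$ and $H_i$ continuously differentiable. We require that for each constant $p$ the map $G_i(\cdot,p)$ have exactly one zero, that its derivative there be nonsingular, and that $H_i$ take the value $Q(p)$ there. The rule sees only the current payoff vector and is the same in all games. In a game we set $p_i=p_i(x)$, and the rest points then correspond one-to-one to the logit equilibria.

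Logit *FP* is a smooth rule. So are its variants with unequal speeds, with payoff smoothing, or with filtered forecasts of payoffs in the style of Shamma and Arslan (2005).

**Proposition 15:** *Fix a structure and $\eta>0$.*

*(a) If every component is a binary star, then in every additive game each trajectory of logit FP converges to a logit equilibrium, and at least one logit equilibrium is asymptotically stable.*

*(b) Otherwise, for every profile of smooth rules there is an additive game in which the rules have exactly one rest point, and the linearization at that point has an eigenvalue with positive real part.*

**Proof:** See Appendix.

## 9. Concluding Remarks

For additive payoffs, a guarantee of convergence that uses only the form of the game is available precisely for hierarchies of one-against-all games with two-strategy centers and of single players. On any other structure, a convergence theorem for *FP* must exclude an open set of payoffs or of priors. Our cycles are reached from priors of large weight, which include long fictitious histories. We do not claim that they are reached from every prior.

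One case of the classification remains open: *JFP* with non-additive payoffs on a structure with several components. Proposition 13(b) shows that the components must be binary stars. We do not know which arcs between them are harmless, because a later player may be sensitive to correlations among earlier ones.

Proposition 15(b) uses payoffs that are large relative to the noise level. It does not cover rules that are stochastic, depend explicitly on time, or are tailored to the player's own payoff function.

## 10. Appendix

**Lemma 2:** *A nondegenerate binary star game has finitely many equilibria. If at stage $t+1$ every player chooses an $\varepsilon_t$-best reply to the joint belief, and $\varepsilon_t\to0$, then $x(t)$ converges to an equilibrium.*

**Proof:** The one-player case is clear. Otherwise, following Sela (1999), merge the leaves into one column player. Her strategies are their profiles, and her payoff is the sum of theirs. The given path consists of approximate best replies in this reduced game, with errors tending to zero.

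In this proof, $x\in[0,1]$ denotes the probability of the center's strategy 1, and $y$ denotes a distribution over columns. Let $f_k\neq0$ be the center's gain from playing 1 rather than 0 against column $k$, and put $p=\sum_kf_ky_k$. Let $E$ be the finite set consisting of 0, 1 and the points $x$ that produce a tie.

At an equilibrium of the reduced game, $x\in E$. If $x\in\{0,1\}$, the best column is unique. If $0<x<1$, there are at most two best columns, and $p=0$ determines their weights. So the equilibria are finitely many. Two best columns differ in the strategy of only one leaf, so an equilibrium $y$ is a product distribution. Thus the equilibria of the reduced game are exactly those of the star game.

For $x\notin E$, let $F(x)=f_k$, where $k$ is the best column. Define
$$\Phi(x)=\int_0^xF,\qquad L=p^+-xp-\Phi(x).$$
A solution of (1) in the reduced game satisfies $\dot x=\xi-x$ and $\dot p=\varphi-p$. Here $\xi$ is a best reply of the center, so $\xi p=p^+$, and $\varphi=F(x)$ whenever $x\notin E$.

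A Lipschitz function has zero derivative almost everywhere on each level set. Hence, almost everywhere, the derivative of $p^+$ is $\xi\dot p$ and that of $\Phi(x)$ is $\varphi\dot x$. Therefore
$$\dot L=(\xi-x)(\varphi-p)-(\xi-x)p-\varphi(\xi-x)=-2(p^+-xp)\le0 .$$

Suppose that $L$ is constant on an interval. Then $p^+=xp$ there, which means that $x$ is a best reply to $y$. Moreover $x\in E$ throughout the interval. Otherwise, on a subinterval we would have $p=0$ and $\dot p=F(x)\ne0$. So the constant value of $L$ belongs to the finite set $-\Phi(E)$.

Let $L(\tau)$ now denote the value of $L$ along the belief curve of the reduced game. Suppose that $\liminf L(\tau)<c<\limsup L(\tau)$, where we may take $c\notin-\Phi(E)$. For large $\tau$, $L(\tau)\le c$ implies $L(\tau+1)\le c$, since otherwise Lemma 1 yields a solution on which $L$ is constantly $c$. Lemma 1 also shows that the maximum of $L$ on $[\tau,\tau+1]$ is at most $L(\tau)+o(1)$. Together these give $\limsup L(\tau)\le c$, a contradiction. So $L(\tau)$ converges.

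By Lemma 1 again, every limit point $(x,y)$ of the beliefs lies on a solution with constant $L$. Hence $x\in E$ and $x$ is a best reply to $y$. The steps tend to zero, so the belief about the center converges to some $x^*\in E$. From some stage on, only best replies to $x^*$ are played by the column player. Thus every limit point is an equilibrium. Since the equilibria are finitely many, the beliefs converge to one of them. ■

**Proposition 15(a):** *If every component is a binary star, then in every additive game each trajectory of logit FP converges to a logit equilibrium, and at least one logit equilibrium is asymptotically stable.*

**Proof:** Consider one component, with the earlier components held fixed. A single player converges exponentially to her logit response. For a star with leaves, define $x$ and $p$ as in the previous proof. By additivity,
$$\dot x=\sigma(p)-x,\qquad \dot p=F(x)-p,$$
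where $\sigma(p)=1/(1+e^{-p/\eta})$, and $F(x)$ is now the center's gain against the logit responses of the leaves. The function $F$ is real-analytic on $\mathbb R$. The closely related planar analysis of 2×2 games is due to Benaïm and Hirsch (1999).

Let $\Phi'=F$ and $h(x)=\eta[x\ln x+(1-x)\ln(1-x)]$, so that $h'$ is the inverse of $\sigma$. Put
$$L=\left[\eta\ln(1+e^{p/\eta})+h(x)-xp\right]+\left[h(x)-\Phi(x)\right].$$
Differentiation gives
$$\dot L=-2\,(\sigma(p)-x)\,(p-h'(x))\le0 .$$
If $L$ is constant on an interval, then $x$ is constant there and $p=h'(x)=F(x)$. The equation $h'=F$ has finitely many solutions in $(0,1)$, because both sides are analytic and $|h'|$ tends to infinity at the endpoints.

Now suppose that the earlier components converge. Then $x$ eventually stays in a compact subinterval of $(0,1)$, and late segments of $(x,p)$ accumulate only at solutions of the above system. The argument used for Lemma 2 shows that $(x,p)$ converges to a rest point. Each leaf then converges to her logit response. Induction over the components proves convergence.

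The first bracket in $L$ is nonnegative and vanishes only when $x=\sigma(p)$. A minimizer $x^*$ of $h-\Phi$ is interior and is an isolated critical point. So $(x^*,h'(x^*))$ is a strict local minimum of $L$ and an isolated rest point, and hence it is asymptotically stable. Choose such a point in each component in turn. A rest point of a triangular $C^1$ system is asymptotically stable if it is so in each diagonal subsystem (Vidyasagar (1980)). This covers both the leaves and the succession of components. ■

**Proposition 15(b):** *If some component is not a binary star, then for every profile of smooth rules there is an additive game in which the rules have exactly one rest point, and the linearization at that point has an eigenvalue with positive real part.*

**Proof:** By Lemma 10, the structure contains the players, arcs and strategies of one of Examples 6–9. We call these the *pattern*.

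*Step 1: Games with one logit equilibrium.* Label the strategies of the pattern as in Section 6, and give all other strategies of its players the label 0. Write $v_i(s_i)$ for the label and $D_i$ for the convex hull of player $i$'s labels. Then 0 is interior to $D_i$.

Let $J$ be a matrix whose block $J_{ij}$ vanishes unless $j\to i$ is an arc of the pattern. In the additive game $\Gamma_J$, player $i$ of the pattern gets $v_i(s_i)\cdot\sum_jJ_{ij}v_j(s_j)$, and all other players get zero.

The logit response to the payoffs $v_i(\cdot)\cdot q_i$ has a mean label $g_i(q_i)$. We have $g_i(0)=0$, and the derivative of $g_i$ is a positive definite covariance matrix divided by $\eta$. So $g=(g_i)$ is injective and has a Lipschitz inverse near 0. The logit equilibria of $\Gamma_J$ correspond to the solutions of $m=g(Jm)$, and $m=0$ is one of them.

Call $J$ *admissible* if it is nonsingular and $m=0$ is the only point at which every $m_i$ maximizes the inner product with $(Jm)_i$ over $D_i$. We need two facts.

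- *Admissibility is an open condition.* For matrices tending to an admissible $J$, such points $m$ tend to 0. They are then interior, so they lie in the kernel, which is trivial.
- *If $J$ is admissible, then $\Gamma_{\kappa J}$ has one logit equilibrium for all large $\kappa$.* The solutions of $m=g(\kappa Jm)$ tend to 0 as $\kappa\to\infty$. They then satisfy $\kappa|Jm|\le C|m|$ for a constant $C$, which forces $m=0$.

The following matrices are admissible.

- The matrix of Example 6. A nonzero $m_i$ propagates around the ring and returns with the opposite sign.
- The matrix of Example 8, with its rows multiplied by any positive numbers $\lambda_1,\dots,\lambda_4$. If $(m_2,m_3)\neq0$, the symmetry of the best replies allows us to assume $m_2>0$ and $m_3\ge0$. Then successively $m_1=1$, $m_2=1$ and $m_3=-1$, a contradiction. So $m_2=m_3=0$, and the indifference of players 2 and 3 gives $m_1=m_4=0$.
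- Any zero-sum matrix $\begin{pmatrix}0&A\\-A^{\top}&0\end{pmatrix}$ with $A$ invertible, where one side may consist of two leaves. Both sides can secure zero, so both get zero. Since 0 is interior to each $D_i$, this forces $Jm=0$.

*Step 2: Linearization.* At $m=0$ all payoff vectors vanish, so the rest state of each rule does not depend on $J$ or $\kappa$. Linearize rule $i$ there, with input $q_i$ and output $m_i$:
$$\delta\dot\zeta_i=\mathsf A_i\,\delta\zeta_i+\mathsf B_i\,q_i,\qquad m_i=\mathsf C_i\,\delta\zeta_i .$$
Let $T_i(s)=\mathsf C_i(sI-\mathsf A_i)^{-1}\mathsf B_i$ for complex $s$. Differentiating the rest condition shows that $T_i(0)$ is the derivative of $g_i$ at 0. Hence $\det T_i$ is not identically zero. Put $K_i=\lim_{s\to\infty}sT_i(s)$, and let $T$, $K$ and $\mathsf A$ be the corresponding block diagonal matrices.

In $\Gamma_{\kappa J}$ the players of the pattern form a closed system, whose characteristic polynomial is
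$$\det(sI-\mathsf A)\,\det(I-\kappa T(s)J).$$
So it suffices to find an admissible $J$, and arbitrarily large $s$ with $\operatorname{Re}s>0$, for which $T(s)J$ has a positive eigenvalue $1/\kappa$. The number $\kappa$ is then automatically large.

Fix a nonsingular $J$ of size $d$. By Puiseux's theorem, for large $s$ in the right half-plane the eigenvalues of $T(s)J$ are $d$ continuous branches of the form
$$c\,s^{-\rho}(1+o(1)),\qquad c\ne0,\quad \rho\ge1 .$$
Their product is $s^{-d}(\det K\det J+O(1/s))$. Therefore some $\rho$ exceeds 1 if $K$ is singular. If $K$ is nonsingular, every $\rho$ equals 1 and the coefficients $c$ are the eigenvalues of $KJ$.

Suppose that some branch satisfies
$$|\arg c|<\rho\pi/2 . \tag{3}$$
On every large circle, the argument of this branch changes sign near the direction $\arg s=(\arg c)/\rho$, which lies in the right half-plane. So the branch takes a positive value there. It remains to find an admissible $J$ with a branch that satisfies (3).

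*Step 3: The ring.* The spectrum of $T(s)J$ is invariant under multiplication by the $n$-th roots of unity. Some branch therefore has $|\arg c|\le\pi/n<\pi/2$, and (3) holds.

The other three patterns are bipartite, so their spectra are symmetric under a change of sign. If $K$ is singular, (3) then holds for any admissible $J$. From now on $K$ is nonsingular, and we need an admissible $J$ for which $KJ$ has an eigenvalue off the imaginary axis.

*Step 4: The path.* Here the $K_i$ are nonzero numbers. If $K_1K_2<0$, use only players 1 and 2, with the zero-sum matrix given by $A=1$. The eigenvalues $\pm\sqrt{-K_1K_2}$ are real. If $K_1K_2>0$, use the rescaled matrix of Example 8, for which
$$\tfrac12\operatorname{tr}(KJ)^2=\lambda_1\lambda_2K_1K_2-\tfrac94\lambda_2\lambda_3K_2K_3+\lambda_3\lambda_4K_3K_4 .$$
This is positive when $\lambda_1$ is large, so the eigenvalues are not all imaginary.

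*Step 5: The patterns of Examples 7 and 9.* In the latter, group the two leaves together. In both cases
$$K=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},\qquad J=\begin{pmatrix}0&A\\B&0\end{pmatrix},$$
where all blocks are 2×2, and $A$ and $B$ may be chosen freely. The eigenvalues of $KJ$ are the square roots of those of $M_1AM_2B$.

We claim that for some invertible $A$, the matrix $M_1AM_2A^{\top}$ does not have two distinct positive eigenvalues. This suffices. Indeed, for $B=-A^{\top}$, either $M_1AM_2B$ has an eigenvalue off the negative real axis, or it has a double eigenvalue. In the second case an arbitrarily small change of $B$ produces a nonreal pair, and $J$ remains admissible by Step 1.

Suppose that the claim is false. After rotating the two planes, we may write
$$M_1=\begin{pmatrix}\alpha_1&\omega_1\\-\omega_1&\alpha_2\end{pmatrix},\qquad M_2=\begin{pmatrix}\beta_1&\omega_2\\-\omega_2&\beta_2\end{pmatrix}.$$
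Then
$$\operatorname{tr}(M_1AM_2A^{\top})=\sum_{i,j}\alpha_i\beta_jA_{ij}^2-2\omega_1\omega_2\det A .$$
Take $A$ diagonal or antidiagonal, with entries $a$ and $\pm1/a$, and choose the sign so that $\omega_1\omega_2\det A\ge0$. The determinant of $M_1AM_2A^{\top}$ is then
$$\delta=(\alpha_1\alpha_2+\omega_1^2)(\beta_1\beta_2+\omega_2^2).$$
Two distinct positive eigenvalues require $\delta>0$ and a trace greater than $2\sqrt\delta$. So for all $a>0$,
$$\alpha_1\beta_1a^2+\alpha_2\beta_2a^{-2}>2\sqrt\delta\qquad\text{and}\qquad\alpha_1\beta_2a^2+\alpha_2\beta_1a^{-2}>2\sqrt\delta .$$
Hence all four products $\alpha_i\beta_j$ are positive, and so are $\alpha_1\alpha_2$ and $\beta_1\beta_2$. Minimizing over $a$ gives $\alpha_1\alpha_2\beta_1\beta_2>\delta$, which contradicts the formula for $\delta$. ■

## References

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games". *Games and Economic Behavior*, 29, 36-72.

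Benaïm, M., Hofbauer, J., and Sorin, S. (2005). "Stochastic Approximations and Differential Inclusions". *SIAM Journal on Control and Optimization*, 44, 328-348.

Berger, U. (2005). "Fictitious Play in 2×n Games". *Journal of Economic Theory*, 120, 139-154.

Brown, G. W. (1951). "Iterative Solution of Games by Fictitious Play". In *Activity Analysis of Production and Allocation*, Wiley, New York.

Czechowski, A., and Piliouras, G. (2022). "Poincaré-Bendixson Limit Sets in Multi-Agent Learning". *Proceedings of AAMAS 2022*.

Ewerhart, C., and Valkanova, K. (2020). "Fictitious Play in Networks". *Games and Economic Behavior*, 123, 182-206.

Gaunersdorfer, A., and Hofbauer, J. (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation". *Games and Economic Behavior*, 11, 279-303.

Glass, L., and Pasternack, J. S. (1978). "Stable Oscillations in Mathematical Models of Biological Control Systems". *Journal of Mathematical Biology*, 6, 207-223.

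Hart, S., and Mas-Colell, A. (2003). "Uncoupled Dynamics Do Not Lead to Nash Equilibrium". *American Economic Review*, 93, 1830-1836.

Jordan, J. S. (1993). "Three Problems in Learning Mixed-Strategy Nash Equilibria". *Games and Economic Behavior*, 5, 368-386.

Krishna, V., and Sjöström, T. (1998). "On the Convergence of Fictitious Play". *Mathematics of Operations Research*, 23, 479-511.

Liang, H., Mohammadi, S., and Zhang, K. (2026). "Fictitious Play When Agents Are Not Expected-Utility Maximizers: A Geometric Analysis in 2-Action Games". arXiv:2611.17286.

Miyasawa, K. (1961). "On the Convergence of the Learning Process in a 2×2 Non-Zero-Sum Two-Person Game". Research Memorandum No. 33, Princeton University.

Monderer, D., and Sela, A. (1996). "A 2×2 Game Without the Fictitious Play Property". *Games and Economic Behavior*, 14, 144-148.

Monderer, D., and Shapley, L. S. (1996). "Fictitious Play Property for Games with Identical Interests". *Journal of Economic Theory*, 68, 258-265.

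Robinson, J. (1951). "An Iterative Method of Solving a Game". *Annals of Mathematics*, 54, 296-301.

Sela, A. (1999). "Fictitious Play in 'One-Against-All' Multi-Player Games". *Economic Theory*, 14, 635-651. We refer to the working paper version, "One Against All in the Fictitious Play Process", University of Mannheim.

Shamma, J. S., and Arslan, G. (2005). "Dynamic Fictitious Play, Dynamic Gradient Play, and Distributed Convergence to Nash Equilibria". *IEEE Transactions on Automatic Control*, 50, 312-327.

Shapley, L. S. (1964). "Some Topics in Two-Person Games". In *Advances in Game Theory*, 1-28, Princeton University Press.

Toonsi, S. A., and Shamma, J. S. (2023). "Higher-Order Uncoupled Dynamics Do Not Lead to Nash Equilibrium — Except When They Do". arXiv:2304.04282.

Toonsi, S. A., and Shamma, J. S. (2025). "Higher-Order Uncoupled Learning Dynamics and Nash Equilibrium". arXiv:2506.10874.

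Vidyasagar, M. (1980). "Decomposition Techniques for Large-Scale Systems with Nonadditive Interactions: Stability and Stabilizability". *IEEE Transactions on Automatic Control*, 25, 773-779.
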